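\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}
\newcommand{\keywords}[1]{\par\vspace{0.5em}\noindent\textbf{Keywords:} #1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Var}{Var}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\mK}{\mathcal K}
\newcommand{\mP}{\mathcal P}
\newcommand{\mE}{\mathcal E}
\newcommand{\eR}{\widehat{\mathfrak R}_n^m}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title{Sharp Scale-Free Generalization Bounds for Multi-Task Deep Learning:\\
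From Koopman Norms to Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koopman-based generalization bounds are meant to favor well-conditioned networks, but they diverge when perfectly conditioned weights are rescaled. This paper removes the dependence on scale. For general activations, it lowers the exponent of the weight norms from the Sobolev order $s$ to the critical value $d/2$. For coordinatewise monotone activations, which may be nonsmooth and trained, it proves a bound of order $n^{-1/2}$ in which the hidden layers enter only through the width and the condition numbers of the subnetworks. No weight norm, determinant, activation Koopman norm, bias bound or input radius appears. A lower bound shows that, under layerwise condition number constraints, the dependence on the condition number, the depth, the task matrix and the sample size is simultaneously optimal.

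\keywords{Generalization bounds, Koopman operators, condition numbers, multi-task learning.}
\end{abstract}

\section{Introduction}\label{sec1}
Rademacher complexity converts constraints on a neural network into guarantees on unseen data. Most estimates of it constrain the norms of the weights \cite{BFT,GRS}. Hashimoto et al.\ \cite{H24} instead factored a network into Koopman operators on Sobolev spaces, and obtained a bound suited to full-rank weights with small condition numbers. Mohammadigohari, Di Fatta, Nicosia and Pardalos \cite[Theorems 2 and 3]{M25} carried this over to multi-task networks. We compare with the later form of their result, \cite[Theorem 1]{M26}. For depth $L$, width $d$, Sobolev order $s>d/2$, kernel diagonal $\kappa_s$, task matrix $M$ and final map of norm at most $B$, it bounds the complexity on any $n$ points by
\begin{equation}\label{old}
B\sqrt{\frac{\kappa_s\Tr M}{n}}\;
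\sup_{W_1,\dots,W_L}\prod_{l=1}^L\frac{\max\{1,\|W_l\|\}^{s}}{|\det W_l|^{1/2}}\;
\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|.
\end{equation}
Condition numbers do not control this quantity. If every $W_l$ is $\lambda$ times an orthogonal matrix, the first product equals $\lambda^{(s-d/2)L}$ for $\lambda\ge1$ and $\lambda^{-dL/2}$ for $\lambda\le1$. One cannot let $s$ decrease to $d/2$, because $\kappa_s$ then diverges \cite{H24}. Moreover, the second product is exponential in $dL$ for smoothed leaky ReLU activations (Lemma~\ref{leaky}). This paper shows that condition numbers alone do control the complexity when the activations are coordinatewise, and it finds the exact dependence on them. The \textbf{contributions} are the following.

\begin{itemize}
\item \textbf{The Critical Exponent.} For general activations whose Koopman operators are also bounded on $L^2$, the exponent $s$ in \eqref{old} can be replaced by $d/2$, while $\kappa_s$ and $B$ stay as they are (Theorem~\ref{inv}).

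\item \textbf{A Bound by Condition Numbers Alone.} For coordinatewise activations and injective weights, both products in \eqref{old} give way to a sum of square roots of condition numbers of subnetworks (Theorem~\ref{inj}, the main result). The bound holds on every sample and for every $s>d/2$, and it is nearly linear in the width.

\item \textbf{Optimality.} If the weights have condition number at most $K$ and the activations have slopes in $[\alpha,1]$, the worst-case complexity for $d,L\ge2$ and $n\ge(K/\alpha)^{L-1}$ has the exact order
\[
B\sqrt{\frac{\kappa_s}{n}\Bigl(\Tr M+\|M\|\,(K/\alpha)^{L-1}\Bigr)},
\]
with constants depending only on $d,s,\alpha$ (Theorem~\ref{low} and Corollary~\ref{exact}). The lower bound is attained inside the class studied in \cite{M26}.
\end{itemize}

Section~\ref{sec2} discusses earlier work and Section~\ref{sec3} fixes the setting. Section~\ref{sec4} contains the results and their proofs, and Section~\ref{sec5} lists what remains open.

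\section{Related Works}\label{sec2}
\textbf{Norm-based and Koopman-based bounds:} Norm-based estimates \cite{BFT,GRS} grow with the weights and with the radius of the sample. Wei and Ma \cite{WM} replace products of norms by interlayer Jacobian norms. Our use of subnetworks is in that spirit, but our quantities are invariant under scaling. Parameter counting \cite{BHLM} is also scale-free, but it needs activations of a special form, such as piecewise polynomial ones. The closest results to ours are \cite{H24,M25,M26}, all of which have the product form \eqref{old}. Hashimoto et al.\ \cite{H26} remove the weight norms by working in $L^2$. Their bound keeps the determinants and concerns a mollified network, with a constant that diverges as the mollification is removed. Our bounds concern the network itself.\\[4pt]
\noindent\textbf{Kernel learning:} We regard the hidden layers as selecting a kernel. The reduction of kernel learning to a chaos of order two is due to Ying and Campbell \cite{YC}, who also showed that a free radial bandwidth costs only a constant factor; see also \cite{YZ}. Lemmas~\ref{red} and~\ref{band} are versions of these facts. Their pseudo-dimension estimates do not apply to the nonparametric families considered here. The new steps are a localization around each sample point and a variance estimate that is summable over all scales.\\[4pt]
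\noindent\textbf{Multi-task learning:} Maurer, Pontil and Romera-Paredes \cite{MPR} separate the cost of a shared representation additively from that of the task predictors. Theorem~\ref{inj} has the same structure. Mohammadigohari \cite{M26b} computes the complexity of trace-norm balls of composed predictors in a fixed input kernel space. For a general sample, we do not assume that our networks lie in any such ball.

\section{Preliminaries}\label{sec3}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|W\|$ for the operator norm. The letter $c$ denotes an absolute constant that may change between occurrences. For a map $\Psi$ between Euclidean spaces, $\Lip(\Psi)$ and $\lip(\Psi)$ are the supremum and infimum of $|\Psi(u)-\Psi(v)|/|u-v|$ over $u\ne v$. Its \emph{condition number} is
\[
\cond(\Psi)=\Lip(\Psi)/\lip(\Psi),
\]
taken to be infinite unless $0<\lip(\Psi)\le\Lip(\Psi)<\infty$. It is submultiplicative under composition, and it has its usual meaning for injective matrices.

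\subsection{Vector-valued Rademacher complexity}
\begin{definition}
Fix points $x_1,\dots,x_n$, and let $\rho_1,\dots,\rho_n$ be independent and uniform on $\{-1,1\}^m$. For a class $\F$ of $\R^m$-valued functions, put
\[
\eR(\F)=\frac1n\,\E\sup_{f\in\F}\Bigl|\sum_{i=1}^n\langle\rho_i,f(x_i)\rangle\Bigr|.
\]
\end{definition}
This quantity controls the generalization gap for bounded Lipschitz losses \cite{Mau}. Only values on the sample matter, so all suprema below may be restricted to countable subfamilies.

We use three standard inequalities. Let $\gamma$ be a standard Gaussian vector. If $F$ is $a$-Lipschitz, then $\mathbb P(F(\gamma)>\E F(\gamma)+t)\le e^{-t^2/(2a^2)}$. If $F$ is locally Lipschitz and square integrable, then $\Var F(\gamma)\le\E|\nabla F(\gamma)|^2$. These are the Gaussian concentration and Poincar\'e inequalities \cite{BLM}. Finally, a Rademacher sum $X$ in a normed space satisfies the Khintchine--Kahane inequality $\E\|X\|\ge(\E\|X\|^2/2)^{1/2}$ \cite{LO}.

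\subsection{Vector-valued Sobolev spaces}
For $s>d/2$, equip $H^s(\R^d)$ with the squared norm $(2\pi)^{-d}\int(1+|\omega|^2)^s|\hat h(\omega)|^2d\omega$. Let $k_s(y-y')$ be its reproducing kernel, and put $\kappa_s=k_s(0)$ and $\nu=s-d/2$. Fourier inversion of $(1+|\omega|^2)^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t(1+|\omega|^2)}dt$ gives
\begin{equation}\label{mix}
k_s(y)=\frac{\kappa_s}{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}\,e^{-|y|^2/(4t)}\,dt.
\end{equation}
For a nonzero positive semidefinite $m\times m$ matrix $M$, let $H^s_M$ be the vector-valued reproducing kernel Hilbert space with kernel $k_sM$. To treat $T$ tasks with kernels $k_sM_t$ as in \cite{M25}, take $M=\sum_tM_t$. The sum of the task components then lies in $H^s_M$, with norm at most their direct sum norm.

\subsection{Koopman operators}
The Koopman operator of a map $\Psi$ is $\mK_\Psi h=h\circ\Psi$. Diagonalizing $M$ shows that its norm between the spaces $H^s_M$ equals its norm between the scalar spaces. Translations give isometries. Given orders $s_{l-1}\le s_l$ and an invertible $W$, a change of variables in the Fourier integral gives
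\begin{equation}\label{KW}
\|\mK_W\|_{H^{s_l}\to H^{s_{l-1}}}\le\Omega_l(W)\coloneqq
\frac1{|\det W|^{1/2}}\sup_{\omega}\frac{(1+|W^\top\omega|^2)^{s_{l-1}/2}}{(1+|\omega|^2)^{s_l/2}}.
\end{equation}
This is the weight factor in \cite[Theorem 2]{M25}. For equal orders it is the one in \eqref{old}.

\subsection{Problem setup}
Let $A_l(u)=W_lu+b_l$, with $W_l\in\R^{d_l\times d_{l-1}}$, and let $d=d_L$. The networks are
\begin{equation}\label{net}
f=g\circ\Phi,\qquad
\Phi=A_L\circ\sigma_{L-1}\circ A_{L-1}\circ\dots\circ\sigma_1\circ A_1 .
\end{equation}
Unless stated otherwise, the biases and the sample are unrestricted, and $g$ ranges over the ball $\|g\|_{H^s_M}\le B$. Upper bounds therefore cover a fixed $g$ as well. The \emph{tails} of the network are
\[
\Psi_l=A_L\circ\sigma_{L-1}\circ\dots\circ\sigma_{l+1}\circ A_{l+1},\qquad 0\le l<L,
\]
so that $\Psi_0=\Phi$. We set $\Psi_L=\sigma_L=\mathrm{id}$.

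\section{Scale-Free Bounds on the Multi-task Rademacher Complexity}\label{sec4}
Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussian vectors in $\R^m$, and let $\zeta_i=M^{1/2}\gamma_i$. For a translation-invariant kernel $k$, a map $\Phi$ and $r\ge0$, define
\[
Z_k(\Phi)=\sum_{i,j}\langle\zeta_i,\zeta_j\rangle\,k(\Phi x_i-\Phi x_j),\qquad
\Theta(r)=\sum_{i,j}\langle\zeta_i,\zeta_j\rangle\,\one\{|x_i-x_j|\le r\}.
\]
Both upper bounds use the next two lemmas.

\begin{lemma}\label{red}
For any family $\mP$ of maps into $\R^d$,
\[
\eR\bigl(\{g\circ\Phi:\Phi\in\mP,\ \|g\|_{H^s_M}\le B\}\bigr)\le
\frac Bn\Bigl(\frac\pi2\,\E\sup_{\Phi\in\mP}Z_{k_s}(\Phi)\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
Take $\rho_i$ to be the sign vector of $\gamma_i$, so that $\rho_i=\sqrt{\pi/2}\,\E[\gamma_i\mid\rho_i]$. By Jensen's inequality, replacing $\rho_i$ by $\gamma_i$ costs at most the factor $\sqrt{\pi/2}$. The sum $\sum_i\langle\gamma_i,g(\Phi x_i)\rangle$ is the inner product of $g$ with $\sum_ik_s(\cdot-\Phi x_i)M\gamma_i$, whose squared norm is $Z_{k_s}(\Phi)$. The Cauchy--Schwarz and Jensen inequalities finish the proof.
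\end{proof}

\begin{lemma}\label{band}
$\E\sup_{r\ge0}\Theta(r)\le26\,n\Tr M$.
\end{lemma}
\begin{proof}
After diagonalizing $M$, it suffices to treat $m=1$, $M=1$ and $n\ge2$. We use the classical dyadic proof of maximal inequalities. List the terms $\gamma_i\gamma_j$, $i<j$, by increasing $|x_i-x_j|$, and append zeros to reach a length $2^p\le n^2$. The sum $X$ over a block of length $b$ is a centered Gaussian quadratic form with $\E X^2\le b$. If its eigenvalues are $\lambda_a$, then $\E X^2=2\sum\lambda_a^2$ and $\E X^4=48\sum\lambda_a^4+3(\E X^2)^2\le15b^2$. Each initial segment of the list is a disjoint union of dyadic blocks of distinct lengths. The expected largest absolute partial sum is therefore at most
\[
\sum_{a=0}^p\bigl(2^a\cdot15\cdot4^{p-a}\bigr)^{1/4}\le\frac{15^{1/4}\,n}{1-2^{-1/4}}<12.5\,n.
\]
Each pair occurs twice in $\Theta(r)$, and the diagonal has mean $n$.
\end{proof}

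\subsection{Invertible weight matrices and general activations}
Let $d_l=d$ for all $l$, and choose orders $1\le s_0\le\dots\le s_L=s$ with $s_0>d/2$. In this subsection the activations are fixed and need not act coordinatewise.

\begin{assumption}\label{as1}
Each $\mK_{\sigma_l}$ is bounded on $H^{s_l}(\R^d)$ and on $L^2(\R^d)$. The larger of the two norms is denoted by $\|\mK_{\sigma_l}\|_*$.
\end{assumption}

The $L^2$ condition is not part of \cite[Assumption 1]{M25}. It holds for every bi-Lipschitz bijection, and hence for all activations admitted by \cite[Lemma 1]{M25}. For activations of leaky ReLU type it costs nothing.

\begin{lemma}\label{leaky}
Let $\sigma$ apply $\phi\in C^1(\R)$ in every coordinate, where $0<\alpha\le\phi'\le1$ and $\phi'(t)\to\alpha$ as $t\to-\infty$. Then $\|\mK_\sigma\|_{L^2}\le\alpha^{-d/2}\le\|\mK_\sigma\|_{H^s}$.
\end{lemma}
\begin{proof}
The first inequality is a change of variables. With $a_t=(t,\dots,t)$, the maps $u\mapsto\sigma(u+a_t)-\sigma(a_t)$ have the same Koopman norm as $\sigma$, and they converge pointwise to $u\mapsto\alpha u$ as $t\to-\infty$. For a Schwartz function $h$, Fatou's lemma gives $\alpha^{-d/2}\|h\|_{L^2}\le\|\mK_\sigma\|_{H^s}\|h\|_{H^s}$. Replace $h$ by $h(\cdot/r)$. The ratio of its two norms tends to one as $r\to\infty$.
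\end{proof}

The next lemma says that magnifying an activation does not increase its Koopman norm beyond $\|\mK_\sigma\|_*$. Its proof is an instance of exact interpolation of quadratic norms \cite{Don}.

\begin{lemma}\label{zoom}
Let $s\ge1$, $\lambda\ge1$ and $\sigma^\lambda(u)=\lambda\sigma(u/\lambda)$. If $\mK_\sigma$ has norm at most $N$ on both $L^2$ and $H^s$, then $\|\mK_{\sigma^\lambda}\|_{H^s}\le N$.
\end{lemma}
\begin{proof}
Put $t=\lambda^{-2}$ and $w=(1+|\omega|^2)^s$. After conjugating by the dilation, we must bound $\mK_\sigma$ in the norm with Fourier weight
\[
(1+t|\omega|^2)^s=F(w),\qquad F(z)=(1-t+tz^{1/s})^s.
\]
The function $F$ is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$. It preserves the upper half-plane, because there $0<\arg(1-t+tz^{1/s})<\pi/s$. By \cite[Theorem 6.2]{SSV}, such a function has the form
\[
F(z)=a+bz+\int_{(0,\infty)}\frac z{z+u}\,\mu(du)
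\]
with $a,b\ge0$ and a positive measure $\mu$. Minimizing separately at each frequency gives
\[
(2\pi)^{-d}\int\frac w{w+u}|\hat h|^2d\omega
=\inf_{h=h_0+h_1}\bigl(\|h_0\|_{L^2}^2+u^{-1}\|h_1\|_{H^s}^2\bigr).
\]
Applying $\mK_\sigma$ multiplies this infimum by at most $N^2$. The same holds for the forms with weights $1$ and $w$. Integrating over $\mu$ proves the claim.
\end{proof}

\begin{theorem}\label{inv}
Let $\F_{\rm inv}$ consist of the networks \eqref{net} whose weights lie in a given set $\mathcal W$ of $L$-tuples of invertible matrices. Under Assumption~\ref{as1},
\[
\eR(\F_{\rm inv})\le7B\sqrt{\frac{\kappa_{s_0}\Tr M}n}\;
\sup_{\mathcal W}\prod_{l=1}^L\inf_{\tau\ge1}\Omega_l(W_l/\tau)\;
\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|_* .
\]
Moreover,
\[
\inf_{\tau\ge1}\Omega_l(W/\tau)\le
\min\Bigl\{\Omega_l(W),\ \frac{\max\{1,\|W\|\}^{d/2}}{|\det W|^{1/2}}\Bigr\}.
\]
\end{theorem}
\begin{proof}
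For the last inequality, take $\tau=1$ and $\tau=\max\{1,\|W\|\}$. Now fix $f\in\F_{\rm inv}$ and $\tau_1,\dots,\tau_L\ge1$, and put $\lambda_l=\prod_{j>l}\tau_j$. Multiplying the state of layer $l$ by $\lambda_l$ shows that $f(x)=\tilde f(\lambda_0x)$. Here $\tilde f$ has weights $W_l/\tau_l$, biases $\lambda_lb_l$, activations $\sigma_l^{\lambda_l}$ and the same final map. By \eqref{KW} and Lemma~\ref{zoom},
\[
\|\tilde f\|_{H^{s_0}_M}\le B\prod_{l=1}^L\Omega_l(W_l/\tau_l)\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|_*.
\]
Choose the $\tau_l$ arbitrarily close to optimal for each $f$, and apply Lemma~\ref{red} with order $s_0$ to $\mP=\{x\mapsto\lambda x:\lambda>0\}$. By \eqref{mix}, $k_{s_0}(\lambda y)/\kappa_{s_0}$ decreases from $1$ to $0$ as $|y|$ grows. It is thus a probability mixture of the functions $\one\{|y|\le r\}$, so $\sup_{\mP}Z_{k_{s_0}}\le\kappa_{s_0}\sup_r\Theta(r)$. Lemma~\ref{band} gives the bound, since $\sqrt{13\pi}<7$.
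\end{proof}

For the weight class $\mathcal W^{C,D}=\{W:\|W\|\le C,\ |\det W|\ge D\}$ of \cite{M25}, the theorem replaces $(\max\{1,C\}^s/\sqrt D)^L$ by $(\max\{1,C\}^{d/2}/\sqrt D)^L$. On the unbounded class of all matrices $\lambda O$, with $\lambda\ge1$ and $O$ orthogonal, the weight factor is at most one.

\subsection{Injective weight matrices and coordinatewise activations}
We now drop Assumption~\ref{as1} and allow $d_0\le\dots\le d_L=d$ and any $s>d/2$. Fix numbers $\Lambda_0,\dots,\Lambda_{L-1}\ge1$, and put $\Lambda_L=1$.

\begin{assumption}\label{as2}
Each $\sigma_l$ acts coordinatewise by continuous increasing functions, which may differ between coordinates. Furthermore, $\cond(\Phi)\le\Lambda_0$, and
\[
\max\{\cond(\Psi_l),\ \cond(\Psi_l\circ\sigma_l)\}\le\Lambda_l,\qquad1\le l<L.
\]
\end{assumption}

Let $\mP$ be the family of all maps $\Phi$ that have a representation satisfying Assumption~\ref{as2}, and let $\F_{\rm inj}$ be the corresponding class \eqref{net}. The activations vary over this class together with the weights, the biases and $g$.

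\begin{theorem}\label{inj}
There is an absolute constant $c$ such that, on every sample,
\[
\eR(\F_{\rm inj})\le cB\sqrt{\frac{\kappa_s}n}
\left[\sqrt{\Tr M}+d\sqrt{\|M\|}\Bigl(\sqrt{\log(2d)}\sum_{l=1}^L\sqrt{\Lambda_l}+\sqrt{\log\Lambda_0}\Bigr)\right].
\]
\end{theorem}

The proof needs three lemmas. Throughout, put
\begin{gather*}
S=\sum_{l=1}^L\sqrt{\Lambda_l},\qquad\Delta=2d+3,\\
\mE=c_0d^2\bigl(S^2\log(2d)+\log\Lambda_0\bigr),\qquad V=\Tr M+\|M\|\mE,
\end{gather*}
where $c_0$ is a sufficiently large absolute constant. Split $\mP$ by scale into the families
\[
\mP_q=\{\Phi\in\mP:2^{q-1}<\Lip(\Phi)\le2^q\},\qquad q\in\mathbb Z.
\]
The first lemma covers $\mP_q$ near one anchor point. Its count depends on neither the anchor nor the scale.

\begin{lemma}\label{cover}
Fix $q\in\mathbb Z$, $x_*\in\R^{d_0}$ and $0<\eps\le1$. There is a partition of $\mP_q$ into at most $e^{\mE/\eps}$ cells such that, for $\Phi,\bar\Phi$ in one cell and every $x$,
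\[
|\bar\Phi x-\bar\Phi x_*|\le\Delta\quad\Longrightarrow\quad
|(\Phi x-\Phi x_*)-(\bar\Phi x-\bar\Phi x_*)|\le\eps .
\]
\end{lemma}
\begin{proof}
\emph{Normalization.} Fix one admissible representation of each map. In every space of the network, before and after each activation, move the origin to the image of $x_*$. Multiply the input coordinates by $2^q$. In each of the other spaces, multiply the coordinates by the Lipschitz constant of the map from that space to the output. All networks then have the same new input $2^q(x-x_*)$, and the new output is $\Phi x-\Phi x_*$.

In these coordinates the affine layers are linear, and the activations are coordinatewise, continuous, increasing and zero at zero. For $l\ge1$, the maps $\Psi_l$ and $\Psi_l\circ\sigma_l$ have $\Lip=1$ and $\lip\ge1/\Lambda_l$. Also $\Lip(\Psi_0)\le1$ and $\lip(\Psi_0)\ge1/(2\Lambda_0)$. The identity $\Psi_{l-1}=\Psi_l\circ\sigma_l\circ W_l$ gives $\|W_l\|\le\Lambda_l$. Put
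\[
R_l=2\Lambda_l\Delta,\qquad\eps_l=\eps\sqrt{\Lambda_l}/(3S).
\]
We attach a finite record to each network. A cell consists of the networks with the same record.

\emph{Weights.} Partition the ball $\|W\|\le\Lambda_l$ into sets of diameter at most $\eps_l/R_{l-1}$, and record the set that contains $W_l$. By the volume argument, the number of sets needed is at most
\[
(1+4\Lambda_lR_{l-1}/\eps_l)^{d^2}\le(25\Delta S^2\Lambda_{l-1}/\eps)^{d^2}.
\]
We have $L\le S$, and $\Lambda_l\le S^2$ for $l\ge1$. Hence the logarithm of the number of weight records is at most $d^2\log\Lambda_0+cd^2S^2\log(2d)/\eps$.

\emph{Activations.} Following Minty's parametrization of monotone graphs \cite{Min}, we encode $\pi_l=(\mathrm{id}+\sigma_l)^{-1}$ instead of $\sigma_l$. Each coordinate function $\pi$ of $\pi_l$ is increasing and $1$-Lipschitz, with $\pi(0)=0$. Let $N_l=\lceil6R_l/\eps_l\rceil$. For each $a=0,\dots,\lceil\log_2\sqrt d\rceil$, put $\eta=2^{-a}R_l/N_l$ and record the integers $\lfloor\pi(i\eta)/\eta\rfloor$ for $|i|\le N_l$. This is the usual coding of Lipschitz functions \cite{KT}. Consecutive entries differ by $0$ or $1$, so there are at most $4^{N_l}$ such lists. Since $N_l\le cd\sqrt{\Lambda_l}\,S/\eps$, the logarithm of the number of activation records is at most $cd^2S^2\log(2d)/\eps$. Thus the total number of cells is at most $e^{\mE/\eps}$.

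Two functions $\pi,\bar\pi$ with the same list differ by at most $2\eta$ on $[-2^{-a}R_l,2^{-a}R_l]$. For $|t|\le R_l$, take the largest recorded $a$ whose interval contains $t$. This gives
\[
|\pi(t)-\bar\pi(t)|\le\frac2{N_l}\Bigl(2|t|+\frac{R_l}{\sqrt d}\Bigr).
\]
Taking the Euclidean norm over at most $d$ coordinates, we obtain
\begin{equation}\label{resolv}
|\pi_l(r)-\bar\pi_l(r)|\le6R_l/N_l\le\eps_l\qquad\text{for }r\in\R^{d_l},\ |r|\le R_l.
\end{equation}

\emph{Comparison.} Consider two networks with the same record. Let $u_0=2^q(x-x_*)$, $v_l=\bar W_lu_{l-1}$ and $u_l=\bar\sigma_l(v_l)$, and suppose that $|u_L|\le\Delta$. The lower Lipschitz bounds give $|u_0|\le R_0$, and $|u_l|,|v_l|\le R_l/2$ for $l\ge1$. In particular, $|W_lu_{l-1}-v_l|\le\eps_l$.

Put $\tilde v_l=\pi_l(u_l+v_l)$. We have $v_l=\bar\pi_l(u_l+v_l)$ and $\tilde v_l+\sigma_l(\tilde v_l)=u_l+v_l$. So \eqref{resolv} gives $|\sigma_l(\tilde v_l)-u_l|=|\tilde v_l-v_l|\le\eps_l$. Since $\Psi_l\circ\sigma_l$ and $\Psi_l$ are $1$-Lipschitz,
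\begin{align*}
|\Psi_{l-1}(u_{l-1})-\Psi_l(u_l)|
&\le|\Psi_l\sigma_l(W_lu_{l-1})-\Psi_l\sigma_l(\tilde v_l)|+|\Psi_l\sigma_l(\tilde v_l)-\Psi_l(u_l)|\\
&\le2\eps_l+\eps_l .
\end{align*}
Summing over $l$ gives $|\Psi_0(u_0)-u_L|\le\eps$, which is the claim.
\end{proof}

The second lemma is Dudley's chaining argument in the form that we need.

\begin{lemma}\label{chain}
Let $\mathcal H$ be a Hilbert space, let $\mathcal V$ be a subset of the unit ball of $\mathcal H^n$, and let $a\ge1$. Suppose that for each $0<\eps\le1$, the set $\mathcal V$ is a union of at most $e^{a/\eps}$ sets of diameter at most $\eps$. Then
\[
\E\sup_{v\in\mathcal V}\Bigl\|\sum_i\zeta_i\otimes v_i\Bigr\|^2\le c(\Tr M+a\|M\|).
\]
\end{lemma}
\begin{proof}
For fixed $v$, the norm on the left has second moment $\|v\|^2\Tr M$, and it is $\|v\|\sqrt{\|M\|}$-Lipschitz in $(\gamma_i)_i$. By Gaussian concentration and a union bound, its maximum over $N$ vectors of norm at most $r$ has $L^2$ norm at most $cr(\sqrt{\Tr M}+\sqrt{\|M\|\log(2N)})$. Choose a $2^{-k}$-net in $\mathcal V$ for each $k\ge0$, and expand $v$ as its first approximation plus the differences of successive approximations. At level $k$ there are at most $e^{2^{k+1}a}$ possible terms, each of norm at most $3\cdot2^{-k}$. The resulting bounds sum to at most $c(\sqrt{\Tr M}+\sqrt{a\|M\|})$.
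\end{proof}

The third lemma truncates the Gaussian kernel at a cost independent of the dimension. On $\R^d$, let
\[
G(y)=e^{-|y|^2/2},\qquad\chi(y)=\min\{1,(d+1-|y|)_+\},\qquad
k_*=G\cdot\frac{\chi*\chi}{\|\chi\|_{L^2}^2}.
\]

\begin{lemma}\label{trunc}
We have $0\le k_*\le k_*(0)=1$, $k_*(y)=0$ for $|y|\ge\Delta$, and $|\nabla k_*(y)|\le3\min\{1,|y|\}$. Moreover, $Z_G(\Phi)\le e\,Z_{k_*}(\Phi)$ for every $\Phi$.
\end{lemma}
\begin{proof}
The first two claims follow from the definition. Let $\xi$ have density proportional to $|\hat\chi|^2$. It is symmetric, and comparing the volumes of the balls of radii $d$ and $d+1$ gives
\[
\E|\xi|^2=\|\nabla\chi\|_{L^2}^2/\|\chi\|_{L^2}^2\le(1+1/d)^d-1<2.
\]
Let $\omega$ be an independent standard Gaussian vector, with density $p$. Then $k_*(y)=\E\cos\langle\omega+\xi,y\rangle$, and the covariance of $\omega+\xi$ is at most $3I$. Differentiating and using the Cauchy--Schwarz inequality with $|\sin t|\le\min\{1,|t|\}$ gives the gradient bound.

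By Jensen's inequality, the density $p_*$ of $\omega+\xi$ satisfies
\[
p_*(z)=\E\,p(z-\xi)\ge p(z)e^{-\E|\xi|^2/2}\ge p(z)/e.
\]
The quantities $Z_G(\Phi)$ and $Z_{k_*}(\Phi)$ are the integrals of $|\sum_j\zeta_je^{\mathrm i\langle z,\Phi x_j\rangle}|^2$ against $p$ and $p_*$, respectively. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{inj}]
\emph{Step 1: removing the Sobolev order.} The family $\mP$ is invariant under $\Phi\mapsto\lambda\Phi$ for $\lambda>0$. By \eqref{mix} and Lemma~\ref{trunc},
\[
\sup_{\mP}Z_{k_s}\le\kappa_s\sup_{\mP}Z_G\le e\kappa_s\sup_{\mP}Z_{k_*}.
\]
In view of Lemma~\ref{red}, it suffices to prove
\begin{equation}\label{goal}
\E\sup_{\mP}Z_{k_*}\le cnV.
\end{equation}

\emph{Step 2: one scale.} Fix $q$. Let $\varphi$ be a Hilbert space feature map of $G$. It has unit norm, and it is $1$-Lipschitz because $2-2G(y)\le|y|^2$. Thus $h=\chi\varphi$ is $2$-Lipschitz, has norm at most one, and vanishes for $|y|\ge d+1$. Since $\int\langle h(y-z),h(y'-z)\rangle dz=\|\chi\|_{L^2}^2k_*(y-y')$,
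\[
Z_{k_*}(\Phi)=\frac1{\|\chi\|_{L^2}^2}\int\Bigl\|\sum_i\zeta_i\otimes h(\Phi x_i-z)\Bigr\|^2dz.
\]
Let $N_\Phi(z)$ be the number of indices $j$ with $|\Phi x_j-z|\le d+2$. The integrand vanishes when $N_\Phi(z)=0$. Otherwise, divide it equally among these indices and substitute $z=\Phi x_j+u$. This gives
\begin{equation}\label{anchor}
Z_{k_*}(\Phi)=\frac1{\|\chi\|_{L^2}^2}\sum_{j=1}^n\int_{|u|\le d+2}
\frac{\|\sum_i\zeta_i\otimes h(\Phi x_i-\Phi x_j-u)\|^2}{N_\Phi(\Phi x_j+u)}\,du .
\end{equation}

Fix $j$ and $u$, and apply Lemma~\ref{cover} with $x_*=x_j$. For a cell $P$ of the partition with $\eps=1$, let
\[
I_P=\{i:|\bar\Phi x_i-\bar\Phi x_j-u|<d+1\text{ for some }\bar\Phi\in P\}.
\]
For $\Phi\in P$, only indices in $I_P$ contribute to the numerator in \eqref{anchor}. If $\bar\Phi$ witnesses that $i\in I_P$, then $|\bar\Phi x_i-\bar\Phi x_j|\le\Delta$. The lemma then gives $|\Phi x_i-\Phi x_j-u|\le d+2$ for every $\Phi\in P$. So the denominator is at least $\#I_P$. Hence the quotient in \eqref{anchor} is at most $\|\sum_i\zeta_i\otimes v_i^\Phi\|^2$, where
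\[
v_i^\Phi=(\#I_P)^{-1/2}\,h(\Phi x_i-\Phi x_j-u)\qquad(\Phi\in P),
\]
with $v^\Phi=0$ if $I_P$ is empty. These vectors satisfy $\|v^\Phi\|\le1$.

Suppose that $\Phi,\bar\Phi\in P$ also share a cell at accuracy $\eps/2$. For each $i$, either both values of $h$ vanish, or one of $\Phi x_i-\Phi x_j$ and $\bar\Phi x_i-\bar\Phi x_j$ has norm at most $\Delta$. In either case the two values of $h$ differ by at most $\eps$, and both vanish if $i\notin I_P$. Therefore $\|v^\Phi-v^{\bar\Phi}\|\le\eps$.

Lemma~\ref{chain} now applies with $a=3\mE$. It bounds the expected supremum of the quotient over $\mP_q$ by $cV$. The volume of $\{|u|\le d+2\}$, divided by $\|\chi\|_{L^2}^2$, is at most $(1+2/d)^d\le e^2$. We conclude that
\begin{equation}\label{onescale}
\E\sup_{\mP_q}Z_{k_*}\le cnV\qquad\text{for every }q\in\mathbb Z.
\end{equation}

\emph{Step 3: all scales.} Define
\[
Y_q=\sup_{\mP_q}Z_{k_*}-\Theta(2^{-q}).
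\]
Since $\E\Theta(2^{-q})=n\Tr M\ge0$, inequality \eqref{onescale} gives $\E Y_q\le cnV$. We show that the variances of the $Y_q$ are summable. For $\Phi\in\mP_q$, put
\begin{gather*}
t_{ij}=2^q|x_i-x_j|,\qquad Q^\Phi_{ij}=k_*(\Phi x_i-\Phi x_j)-\one\{t_{ij}\le1\},\\
w(t)=\min\{t,1\}\,\one\{t\le2\Lambda_0\Delta\}.
\end{gather*}
We have $t_{ij}/(2\Lambda_0)\le|\Phi x_i-\Phi x_j|\le t_{ij}$. If $\Phi,\bar\Phi$ share a cell of Lemma~\ref{cover} with anchor $x_j$ and accuracy $\eps$, then
\begin{equation}\label{env}
|Q^\Phi_{ij}|\le3w(t_{ij}),\qquad|Q^\Phi_{ij}-Q^{\bar\Phi}_{ij}|\le3\eps\,w(t_{ij}).
\end{equation}
To check this, use Lemma~\ref{trunc} in three cases. If $t_{ij}\le1$, both arguments of $k_*$ lie in the ball of radius $t_{ij}$ about the origin, where $|\nabla k_*|\le3t_{ij}$, and they differ by at most $\eps$. If $1<t_{ij}\le2\Lambda_0\Delta$, either the arguments differ by at most $\eps$ or both kernel values vanish. If $t_{ij}>2\Lambda_0\Delta$, both entries are zero.

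By \eqref{env}, Lemma~\ref{chain} applies, with $\mathcal H=\R$ and $a=\mE$, to the $j$th columns of the matrices $Q^\Phi$ divided by $3(\sum_iw(t_{ij})^2)^{1/2}$. If this divisor is zero, so are the columns. In both cases,
\[
\E\sup_{\Phi\in\mP_q}\Bigl|\sum_iQ^\Phi_{ij}\zeta_i\Bigr|^2\le cV\sum_iw(t_{ij})^2.
\]
Now $Y_q=\sup_\Phi\sum_{i,j}Q^\Phi_{ij}\gamma_i^\top M\gamma_j$ is a supremum of quadratic forms with uniformly bounded symmetric coefficients. It is locally Lipschitz, and almost everywhere
\[
|\nabla Y_q|^2\le4\|M\|\sum_j\sup_{\Phi\in\mP_q}\Bigl|\sum_iQ^\Phi_{ij}\zeta_i\Bigr|^2.
\]
The Poincar\'e inequality therefore gives
\[
\Var Y_q\le c\|M\|V\sum_{i,j}w(2^q|x_i-x_j|)^2.
\]
For every $r\ge0$,
\[
\sum_{q\in\mathbb Z}w(2^qr)^2\le\tfrac43+1+\log_2(2\Lambda_0\Delta)\le c\mE.
\]
Consequently $\sum_q\Var Y_q\le cn^2\|M\|\mE V\le cn^2V^2$. Together with Lemma~\ref{band}, this yields
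\[
\E\sup_{\mP}Z_{k_*}\le\E\sup_r\Theta(r)+\sup_q\E Y_q+\Bigl(\sum_q\Var Y_q\Bigr)^{1/2}\le cnV.
\]
This is \eqref{goal}.
\end{proof}

For $K\ge1$ and $0<\alpha<1$, let $\F_{K,\alpha}$ be the class of networks \eqref{net} with $\cond(W_l)\le K$ and with coordinatewise activations whose difference quotients lie in $[\alpha,1]$.

\begin{corollary}\label{layer}
For $L\ge2$,
\[
\eR(\F_{K,\alpha})\le cB\sqrt{\frac{\kappa_s}n}
\left[\sqrt{\Tr M}+\frac{d\sqrt{\|M\|\log(2d)}}{1-\alpha}\Bigl(\frac K\alpha\Bigr)^{(L-1)/2}\right].
\]
For square weights in $\mathcal W^{C,D}$, one may take $K=C^d/D$.
\end{corollary}
\begin{proof}
By submultiplicativity, Assumption~\ref{as2} holds with $\Lambda_l=(K/\alpha)^{L-l}$. Then $S\le\sqrt{\Lambda_1}/(1-\sqrt\alpha)\le2\sqrt{\Lambda_1}/(1-\alpha)$ and $\log\Lambda_0\le2\Lambda_1$. The last claim follows from $\cond(W)\le\|W\|^d/|\det W|$.
\end{proof}

\subsection{A matching lower bound}
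Let $d_l=d\ge2$ for all $l$, and let $L\ge2$. The construction stores countably many patterns in a single activation and selects one by a bias. This device goes back at least to Maiorov and Pinkus \cite{MP}.

\begin{theorem}\label{low}
Let $0<\alpha<1$ and $\ell=15/(1-\alpha)$. There is a smooth function $\phi$, depending only on $\alpha$, with $\alpha\le\phi'\le1$, with $\phi'=\alpha$ near $-\infty$, and with bounded derivatives of every positive order, for which the following holds.

Let $J$ be an integer with $1\le J\le d/2$. Let $K\ge1$, and suppose that $\Lambda\coloneqq\alpha(K/\alpha)^{L-1}\ge2\ell$. Fix $g(y)=\vartheta(|y|)v$, where $v\in\R^m$ and $\vartheta$ is nonincreasing. Take $W_1=I$ and use $\phi$ in every hidden coordinate. There are matrices $W_2,\dots,W_L$, each with $J$ singular values equal to $1/K$ and the others equal to $1$, such that for every $n$ the class $\F$ obtained by varying the biases satisfies, on some sample,
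\[
\eR(\F)\ge\frac{(\vartheta(1)-\vartheta(2))\,|v|}4\,
\min\Bigl\{1,\sqrt{\frac{J\Lambda}{4\ell n}}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Put $\beta=(1+\alpha)/2$. Since $\ell(1-\alpha)/4>3$, there is a smooth $\theta$ supported in $(-\ell/2,\ell/2)$ with $\theta(0)=3$ and $|\theta'|\le(1-\alpha)/2$. Consider the countable family of functions consisting of
\[
\phi_a(t)=\beta t+\sum_{k=1}^Na_k\theta(t-k\ell)\quad\text{on }[0,(N+1)\ell],
\qquad N\ge1,\ a\in\{0,1\}^N,
\]
and of $t$ and $\alpha t$ on $[0,N]$, $N\ge1$. Place their derivatives on consecutive intervals of the positive axis, separated by gaps of length one. Each derivative equals $\alpha$, $\beta$ or $1$ near its endpoints. Join them by finitely many fixed smooth monotone transitions, and continue by $\alpha$ to the left. Let $\phi$ be a primitive of the result. It has the stated regularity, and its graph contains a translate of the graph of each function in the family.

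Let $N=\lfloor\Lambda/(2\ell)\rfloor\ge\Lambda/(4\ell)$. For $j\le J$ and $1\le k\le N$, let $z_{jk}$ have the entries $(k\ell,\beta k\ell)$ in coordinates $(2j-1,2j)$, and zero elsewhere. Given arbitrary bits $a_{jk}$, choose $b_1$ so that coordinate $2j-1$ uses the pattern $(a_{jk})_k$ and all other coordinates use a long interval of slope one. Up to a common translation, the first layer sends $z_{jk}$ to the vector with entries $(\beta k\ell+3a_{jk},\beta k\ell)$ in the $j$th pair and zero elsewhere.

Let $O$ act as $(y,y')\mapsto(y+y',y-y')/\sqrt2$ on each of the first $J$ pairs, and as the identity on the other coordinates. Let $U$ be the diagonal matrix that divides the coordinates $1,3,\dots,2J-1$ by $K$. Set $W_2=UO$ and $W_l=U$ for $l>2$. Choose $b_2,\dots,b_{L-1}$ successively so that, on the finitely many points in question, these $J$ coordinates fall in an interval of slope $\alpha$ and the others in an interval of slope one. Choose $b_L$ to cancel the accumulated translation. Then the only nonzero pair of $\Phi(z_{jk})$ is
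\[
\Bigl(\frac{2\beta k\ell+3a_{jk}}{\sqrt2\,\Lambda},\ \frac{3a_{jk}}{\sqrt2}\Bigr).
\]
Its norm is at most $1$ if $a_{jk}=0$, and at least $2$ if $a_{jk}=1$. Thus each value $f(z_{jk})$ can be switched independently between two multiples of $v$ whose coefficients differ by at least $\delta=\vartheta(1)-\vartheta(2)$.

Form a sample from $p=\min\{n,JN\}$ of these points, repeating each at least $n/(2p)$ times. For one of them, let $X$ be the sum of $\langle\rho_i,v\rangle$ over its copies. Then $\E X=0$, and $\E|X|\ge\frac12|v|\sqrt{n/p}$ by the Khintchine--Kahane inequality. Choosing the better of its two values contributes at least $\frac\delta2\E|X|$ in expectation. Summing over the points gives
\begin{equation}\label{switch}
\eR(\F)\ge\frac{\delta|v|}4\sqrt{\frac pn},
\end{equation}
which proves the theorem.
\end{proof}

\begin{corollary}\label{exact}
Let $d_l=d\ge2$, $L\ge2$ and $n\ge(K/\alpha)^{L-1}$. Then
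\[
\sup_{x_1,\dots,x_n}\eR(\F_{K,\alpha})\asymp
B\sqrt{\frac{\kappa_s}n\Bigl(\Tr M+\|M\|(K/\alpha)^{L-1}\Bigr)},
\]
with constants depending only on $d,s,\alpha$. The same holds for the subclass with weights in $\mathcal W^{1,1/K}$ and the fixed activation $\phi$ of Theorem~\ref{low}.
\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{layer}. For any fixed $\Phi$ and any sample, the supremum over $g$ equals $\frac Bn\|\sum_ik_s(\cdot-\Phi x_i)M\rho_i\|_{H^s_M}$. By the Khintchine--Kahane inequality, both classes therefore have complexity at least
\begin{equation}\label{base}
B\sqrt{\kappa_s\Tr M/(2n)}.
\end{equation}
This suffices if $\alpha(K/\alpha)^{L-1}<2\ell$, because $\|M\|\le\Tr M$. Otherwise, apply Theorem~\ref{low} with $J=1$ and $g=B\sqrt{\|M\|/\kappa_s}\,k_s(\cdot)v_0$, where $v_0$ is a leading unit eigenvector of $M$. This $g$ has norm $B$. By \eqref{mix}, the drop of $k_s/\kappa_s$ between the radii $1$ and $2$ is positive and depends only on $s-d/2$. Combining the resulting bound with \eqref{base} finishes the proof.
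\end{proof}

\begin{remark}\label{rem}
\leavevmode
\begin{enumerate}[(i)]
\item Take weights in $\mathcal W^{C,D}$, activations as in Lemma~\ref{leaky} with $\alpha<1$, and $K=C^d/D$. The two products in \eqref{old} exceed the factor $(K/\alpha)^{(L-1)/2}$ of Corollary~\ref{layer} by a factor of at least
\[
\sqrt K\,\max\{1,C\}^{(s-d/2)L}\,\alpha^{-(d-1)(L-1)/2}.
\]
The last term absorbs $d\sqrt{\log(2d)}$. So for these activations Corollary~\ref{layer} implies \eqref{old} up to a constant depending only on $\alpha$, and the gain is exponential in $dL$ even for orthogonal weights.

\item Theorem~\ref{inj} measures each tail as a whole. If all $\Lambda_l$ are bounded, its bound is linear in $L$, however large the product of the layerwise condition numbers is. Treating several layers together was proposed as future work in \cite{M25}.

\item Neither exponent in the factor $\max\{1,\|W\|\}^{d/2}/|\det W|^{1/2}$ of Theorem~\ref{inv} can be lowered. For the determinant, use Theorem~\ref{low} with $J=1$ and $K\to\infty$. For the norm, a smaller exponent would contradict \eqref{base} when $W_l=\lambda I$ and $\lambda\to\infty$.

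\item Theorem~\ref{inj} fails for general activations when $d\ge3$. Let $\psi$ be smooth and supported in $\{|u|<1/2\}$, with $\psi(0)>0$ and $|\nabla\psi|\le1/2$. Let $(a_z)_{z\in\mathbb Z^d}$ contain a translate of every finite binary pattern, and put
\[
\sigma(u)=u+\sum_za_z\psi(u-z)\,(1,0,\dots,0).
\]
Then $\cond(\sigma)\le3$. Take $L=2$, $W_1=I$, $W_2=I/N$ and $g(y)=e^{-|y|^2}v$. On $\{N+1,\dots,2N\}^d$, the biases switch the values independently, with gap at least $e^{-4d}(1-e^{-2\psi(0)/N})$. By \eqref{switch}, for $n\ge N^d$ the quantity $\sqrt n\,\eR$ can be of order at least $N^{d/2-1}$, although all condition numbers are at most $3$.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec5}
For full-rank multi-task networks with coordinatewise activations, the condition numbers of the tails control the Rademacher complexity at every scale. Under layerwise constraints, Corollary~\ref{exact} gives the exact order. For general activations, the Koopman bound holds at the critical exponent $d/2$. The dependence on the width remains open: Theorem~\ref{low} with $J=\lfloor d/2\rfloor$ forces a factor $\sqrt d$, whereas Theorem~\ref{inj} has $d\sqrt{\log(2d)}$. We also do not know whether the term $\log\Lambda_0$ is needed. Finally, our optimality statements are worst-case ones. The lower bound uses a specially built activation and large biases, so smaller bounds may hold for particular activations or under restrictions on the biases.

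\end{document}
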